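\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,algorithm,setspace}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\lm}{\lambda_{max}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Minimax Regret in Perimeter Surveillance:\\ Thresholds at Three and at $\log K$ Searchers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\onehalfspacing

\begin{abstract}
In the perimeter surveillance problem of Grant et al., $U$ searchers are repeatedly assigned disjoint intervals of a line of $K$ cells, in which events occur at unknown Poisson rates of at most $\lm$. We ask how hard learning is when the detection probability of a searcher covering $\ell$ cells scales as $\ell^{-\alpha}$, with $0<\alpha<1$. Write the minimax regret over $n$ rounds as $\sqrt{N\lm n}$. Once $n$ is polynomially large, we show that $N=K^{\max(\alpha,1-\alpha)+o(1)}$ for one or two searchers, that $N=K^{1-\alpha+\alpha^2+o(1)}$ for $3\le U=o(\log K)$, and that $N=UK^{1+o(1)}$ when $U/\log K\to\infty$. Between the two thresholds the regret grows exponentially in the number of searchers. Neither threshold occurs for identical searchers, and the exponential growth requires an integrality gap in the full information problem. A single elimination algorithm attains all of these rates, whereas the original upper confidence bound algorithm loses a power of $K$ even with one searcher.
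\end{abstract}

\section{Introduction}
A drone or patrol boat that is given a longer stretch of a border passes more of the places where crossings happen, but is less likely to notice any one crossing. \citet{Grant2020} built this trade-off into a sequential model. In each round a controller gives each searcher an interval of cells, and learns the rates of events only from those which are detected. A \emph{scaling function} describes how detection deteriorates with the length $\ell$ of the interval. Their experiments use functions which decay like $1/\ell$, and they point out that the decay may be slower if events stay visible for some time.

The scaling function clearly affects which allocation is best. Our question is how it affects the cost of \emph{finding} that allocation. We take the scaling $\ell^{-\alpha}$ with $0<\alpha<1$, and study the worst-case regret of the best policy as a function of the number of cells $K$ and the number of searchers $U$.

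There are $K$ unknown rates, so one might expect the problem to be as hard as a bandit with $K$ arms. It can be much easier, because the geometry of the line limits how many places compete for a searcher. If far more than $K^{\alpha}$ single cells are equally attractive to a lone searcher, then none of them is optimal, since it is better to sweep the whole line. The same reasoning applies to two searchers, as each can expand freely towards one end.

A third searcher can be boxed in by the other two, and then a sweep has a price. If searchers differ in where they are effective, this permits polynomially more competing locations. With enough colleagues a searcher can be boxed in at every length scale, and almost all the benefit of the geometry is lost. We show that these effects determine the exponent of $K$ in the minimax regret.

\subsection{Related Literature}
The gap-free regret bound of \citet{Grant2020} for their FP-CUCB algorithm has leading order $K\sqrt{\lm n\log(n)/\gamma_{min}}$. Here $\gamma_{min}$ is the smallest detection probability in a searched cell, so that $\gamma_{min}\le K^{-\alpha}$ in our setting. Their lower bound concerns a fixed instance as $n\to\infty$, and they give no minimax lower bound. \citet{Grant2019} study continuous sensor placement without filtering, and \citet{GrantSz2020} study one filtered sweep starting from the origin. Both are concerned with the exponent of the horizon.

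For combinatorial semi-bandits with bounded rewards, sharper tools are available. \citet{Kveton2015} obtain nearly tight general bounds, \citet{Wang2017} remove the dependence on the smallest probability of observing an arm, and \citet{Liu2022} and \citet{Zhou2024} adapt to variance. The gap-free bounds in these works grow at least as the square root of the number of arms, or of their total variance. The analogous worst-case quantity here is $\sqrt{K\lm n}$, which we improve by a power of $K$ for small teams.

\citet{ChenLi2023} divide a resource among unordered arms, with noise that scales as a power of the allocation, and find a phase transition in that power. Their expected reward is linear in the allocation, so spreading the resource is useful only for gathering information. In our problem spreading can be optimal, and this is what drives the results. \citet{Kaspi2016} study search for a single target when wider queries are noisier.

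Our algorithm combines known ideas. Phased elimination with phase-dependent confidence levels follows \citet{AuerOrtner2010}, and low-variance exploration of the surviving actions follows \citet{Dudik2011}. Designs whose variance scales with total reward rather than the number of arms, obtained from a reward-weighted logarithmic objective, come from work on sparse contextual bandits \citep{Erez2024,ErezKoren2025}; see also \citet{Erez2026}. Our change-of-measure argument adapts that of \citet{Auer2002}. The new ingredients are the bounds and constructions of Section \ref{sec:full}, which determine how much of the line near-optimal allocations can reach.

\subsection{Key Contributions}
Throughout, let
\[
\sigma=\max(\alpha,1-\alpha),\qquad \beta=1-\alpha+\alpha^2,\qquad\text{so that }\sigma<\beta<1 .
\]
Writing the minimax regret as $\sqrt{N\lm n}$, we prove the following for polynomially large $n$.
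\begin{itemize}
\item Up to factors $K^{o(1)}$, $N$ is $K^\sigma$ for $U\le2$, is $K^\beta$ for $3\le U=o(\log K)$, and is $UK$ when $U/\log K\to\infty$. It grows exponentially in $U$ up to a multiple of $\log K$ (Theorem \ref{thm:main}).
\item For identical searchers $N$ is $U^2(K/U)^\sigma$, up to a logarithmic factor (Theorem \ref{thm:id}).
\item On instances whose linear programming relaxation is tight, the exponent $\beta$ is attained with only polynomial dependence on $U$ (Theorem \ref{thm:lp}).
\item FP-CUCB has worst-case regret at least of order $K^{1-\alpha/2}\sqrt{\lm n\log n}$ with one searcher (Proposition \ref{prop:ucb}).
\end{itemize}
For example, when $\alpha=1/2$ the regret scales as $K^{1/4}$, $K^{3/8}$ and $K^{1/2}$ in the three regimes. With one searcher, the regret of FP-CUCB scales at least as $K^{3/4}$.

\subsection{Paper Outline}
Section \ref{sec:model} gives the model. Section \ref{sec:full} studies near-optimal allocations when the rates are known, and Section \ref{sec:seq} turns these results into regret bounds. Section \ref{sec:disc} discusses what remains open. Four supporting proofs are given in the appendices.

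\section{The Model}\label{sec:model}
Write $[K]=\{1,\dots,K\}$, and assume $K\ge2$ and $1\le U\le K$. The letters $c$ and $C$ denote positive constants which depend only on $\alpha$ and may change from line to line. Any further dependence is shown by a subscript.

An \emph{action} $\ba\in\cA$ assigns disjoint intervals $I_1,\dots,I_U\subseteq[K]$, possibly empty, to the searchers. Thus $|\cA|\le K^{2U}$. The detection probability in cell $k$ is
\[
\gamma_k(\ba)=\omega_{ku}|I_u|^{-\alpha}\quad\text{if }k\in I_u,
\]
and is zero if $k$ is unsearched. Here $\omega_{ku}\in[0,1]$ is a baseline detection probability. In round $t$ the controller chooses $\ba_t$ and observes independent counts $Y_{kt}\sim Pois(\lambda_k\gamma_k(\ba_t))$, where $\lambda\in[0,\lm]^K$ is unknown and $\lm$ is known. Following \citet{Grant2020}, $\omega$ is known in case (I) and unknown in case (II).

It is convenient to measure rewards in units of $\lm$. Define \emph{weights} and \emph{values} by
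\[
s_{ku}=\frac{\omega_{ku}\lambda_k}{\lm}\in[0,1],\qquad s_u(I)=\sum_{k\in I}s_{ku},\qquad v_u(I)=\frac{s_u(I)}{|I|^{\alpha}}\le|I|^{1-\alpha},
\]
with $v_u(\emptyset)=0$. Let $v(\ba)=\sum_uv_u(I_u)$ and $v^*=\max_\ba v(\ba)$. The \emph{gap} of $\ba$ is $\Delta(\ba)=\lm(v^*-v(\ba))$, and the regret of a policy $\pi$ is $Reg^\pi_{\lambda,\omega}(n)=\E\sum_{t=1}^n\Delta(\ba_t)$. Our object of study is
\[
N(K,U,n)=\frac1{\lm n}\Big(\sup_\omega\,\inf_\pi\,\sup_\lambda Reg^\pi_{\lambda,\omega}(n)\Big)^2 .
\]
This is an effective number of arms, since for an ordinary bandit the corresponding ratio is of the order of the number of arms. We write $N_{id}(K,U,n)$ for the same quantity with $\omega\equiv1$, the case of identical searchers.

\begin{remark}
\citet{Grant2020} take $\omega_{ku}>0$, whereas our constructions use zeros. This does not affect $N$. Changing each $\omega_{ku}$ by at most $\epsilon$ changes each gap by at most $2K\lm\epsilon$, and the law of the history by at most $nK\lm\epsilon$ in total variation, uniformly in $\pi$ and $\lambda$.
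\end{remark}

Both cases can be described by \emph{arms} $x\in[d]$ with unknown means $\theta_x\in[0,\lm]$ and known filters $g_x(\ba)\in[0,1]$. The controller observes independent $Pois(g_x(\ba)\theta_x)$ counts, and the expected reward is $g(\ba)\cdot\theta$. In case (I), $d=K$, $\theta_k=\lambda_k$ and $g_k=\gamma_k$. In case (II), $d=KU$, $\theta_{ku}=\omega_{ku}\lambda_k$ and $g_{ku}(\ba)=|I_u|^{-\alpha}$ for $k\in I_u$, and zero otherwise.

\section{The Full Information Problem}\label{sec:full}
\citet{Grant2020} compute $v^*$ by an integer program, whose linear relaxation is
\begin{equation}\label{eq:lp}
v^{LP}=\max\Big\{\sum_{u,I}v_u(I)a_{Iu}:\ \sum_Ia_{Iu}\le1\ \ \forall u,\quad \sum_u\sum_{I\ni k}a_{Iu}\le1\ \ \forall k,\quad a\ge0\Big\}.
\end{equation}
Let $\Gamma=v^{LP}-v^*$ be the additive integrality gap. Every feasible solution has $\sum a_{Iu}\le U$ and $\sum|I|a_{Iu}\le K$, so H\"older's inequality gives
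\begin{equation}\label{eq:holder}
v^*\le v^{LP}\le U^\alpha K^{1-\alpha}.
\end{equation}

\subsection{The reach of near-optimal allocations}
Call an action \emph{good} if $v(\ba)\ge v^*-1$. The quantity which will control regret is the \emph{exposed mass}
\[
H=\frac1\lm\sum_{x=1}^d\theta_x\max_{\ba\text{ good}}g_x(\ba).
\]
Clearly $H\le d$. Good actions cannot be much improved by widening an interval, and this leads to far stronger bounds.

\begin{proposition}\label{prop:H}
In both case (I) and case (II):
\begin{enumerate}
\item[(i)] $H\le CK^\sigma\log K$ if $U\le2$;
\item[(ii)] $H\le CU^22^UK^\beta$;
\item[(iii)] $H\le C(1+\Gamma)^\alpha U^2(K/U)^\beta$.
\end{enumerate}
In case (I) with $\omega\equiv1$:
\begin{enumerate}
\item[(iv)] $H\le CU(K/U)^\sigma$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof of Proposition \ref{prop:H}:}
Let $h_{ku}$ be the largest value of $|I|^{-\alpha}$ over intervals $I\ni k$ which some good action gives to $u$, or zero if there are none. For $\ell=1,2,4,\dots$ with $\ell\le K$, let $S_{u,\ell}$ be the union of the intervals with length in $[\ell,2\ell)$ which good actions give to $u$. In either case,
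\begin{equation}\label{eq:dyadic}
H\le\sum_u\sum_ks_{ku}h_{ku}\le\sum_u\sum_\ell\ell^{-\alpha}s_u(S_{u,\ell}).
\end{equation}

(i) Consider the good actions in which $I_u$ is the leftmost interval and has length in $[\ell,2\ell)$. If there are any, take one in which the right endpoint $j$ of $I_u$ is largest. Replacing $I_u$ by $[j]$ is feasible, so $v_u([j])\le(2\ell)^{1-\alpha}+1\le3\ell^{1-\alpha}$, and hence $s_u([j])\le3K^\alpha\ell^{1-\alpha}$. The same argument applies on the right. When $U\le2$ every interval is leftmost or rightmost, so $s_u(S_{u,\ell})\le6K^\alpha\ell^{1-\alpha}$. Now use \eqref{eq:dyadic} and $K^\alpha\ell^{1-2\alpha}\le K^\sigma$.

(ii) For $S\subseteq[U]$ and $0\le x\le K$, let $F_S(x)$ and $G_S(x)$ be the largest values which the searchers in $S$ can obtain within $(0,x]$ and within $(x,K]$ respectively. Each $F_S$ and each $-G_S$ is nondecreasing. By \eqref{eq:holder}, their sum $\Phi=\sum_S(F_S-G_S)$ satisfies $\Phi(K)-\Phi(0)\le2^{U+1}UK^{1-\alpha}$.

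Fix $u$ and $\ell$, and put $L=\lceil2K^\alpha\ell^{1-\alpha}\rceil\ge2\ell$. Consider the windows $(iL,(i+2)L]\cap[K]$ for $0\le i<K/L$. Each cell is in at most two windows, and each interval shorter than $2\ell$ is contained in some window.

Suppose that a window $J=(x,x']$ contains an interval $I=(z,z']$, with length in $[\ell,2\ell)$, which a good action gives to $u$. Let $S$ be the set of searchers to the left of $I$ in that action, and let $S'=[U]\setminus(S\cup\{u\})$. Then
\[
F_S(x)+v_u(J)+G_{S'}(x')\le v^*\le F_S(z)+v_u(I)+G_{S'}(z')+1,
\]
and so $v_u(J)\le3\ell^{1-\alpha}+\Phi(x')-\Phi(x)$. Such windows cover $S_{u,\ell}$. Summing over them,
\[
s_u(S_{u,\ell})\le(2L)^\alpha\Big(3\ell^{1-\alpha}(K/L+1)+2^{U+2}UK^{1-\alpha}\Big)\le CU2^UK^\beta\ell^{\alpha-\alpha^2}.
\]
The claim follows from \eqref{eq:dyadic}, because $\ell^{-\alpha^2}$ is summable over powers of two.

(iii) By duality there are $y_u\ge0$ and prices $p_k\ge0$ such that $y_u+p(I)\ge v_u(I)$ for all $u$ and $I$, and $\sum_uy_u+p([K])=v^{LP}$. Here $p(I)=\sum_{k\in I}p_k$. In a good action the nonnegative slacks $y_u+p(I_u)-v_u(I_u)$ sum to at most $1+\Gamma$.

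Fix a searcher $u$ used by some good action, and let $\ell$ be the shortest positive length it receives in one. Then $y_u\le\bar y:=(2+\Gamma)\ell^{1-\alpha}$. Divide $[K]$ into at most $K/L+1$ intervals of length at most $L=\lceil(K/U)^\alpha\bar y\rceil$. Applying the dual constraint to each, and then \eqref{eq:holder},
\[
s_u([K])\le L^\alpha\big(K\bar y/L+y_u+p([K])\big)\le2L^\alpha U^\alpha K^{1-\alpha}.
\]
Hence $\sum_ks_{ku}h_{ku}\le\ell^{-\alpha}s_u([K])\le C(1+\Gamma)^\alpha U(K/U)^\beta$. Now sum over $u$.

(iv) We drop the subscript $u$ from weights and values. Let $I$ be a shortest nonempty interval in any good action, and let $\ell=|I|$, so that $H\le\ell^{-\alpha}s([K])$. If $\ell\ge K/U$ this is at most $U(K/U)^{1-\alpha}$, so suppose that $\ell<K/U$.

The action containing $I$ divides $[K]$ into at most $2U+1$ pieces, namely its intervals and the maximal unsearched intervals. Every piece $J$ has $v(J)\le C\ell^{1-\alpha}$. This is clear for $I$ and for single cells. If $J$ is unsearched, moving the searcher on $I$ to $J$ shows that $v(J)\le v(I)+1$. Otherwise, that searcher can be used to split $J$ into two parts of length at most $2|J|/3$, which shows that $((3/2)^\alpha-1)v(J)\le v(I)+1$. By concavity,
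\[
s([K])\le C\ell^{1-\alpha}\sum_J|J|^\alpha\le C\ell^{1-\alpha}U(K/U)^\alpha .
\]
Therefore $H\le C\ell^{1-2\alpha}U(K/U)^\alpha\le CU(K/U)^\sigma$. $\square$

\subsection{Instances with many optimal allocations}
We next show that both the exponent $\beta$ and an exponential dependence on $U$ are needed in (ii).

A \emph{gadget} consists of a line of cells, some of which are called \emph{targets}, a team of searchers, and weights with the following two properties.
\begin{itemize}
\item One searcher, the \emph{scout}, has weight $\kappa$ on each target and zero elsewhere. The other searchers have fixed weights which are zero on the targets.
\item There is a \emph{base value} $V\ge0$ such that $v^*=V+\kappa$ for every $\kappa\in(0,1]$. For each target, this value is attained by an action in which the scout searches that target alone.
\end{itemize}

We use two constructions, which are proved in Appendices \ref{app:guards} and \ref{app:flank}. In the first, the line is divided recursively into $b$ parts. At each level, $b-1$ \emph{guards} cover all but one of the parts, and they are indifferent as to which part is left open.

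\begin{lemma}\label{lem:guards}
There are an integer $A\ge2$ and a number $R\ge2$, depending only on $\alpha$, for which the following holds. Let $b\ge2$, $m\ge0$ and $L_0$ be integers with $L_0^{1-\alpha}\ge R^m$ and $L_0^\alpha\ge3$. Then there is a gadget with $(Ab)^mL_0$ cells, $1+m(b-1)$ searchers, at least $b^mL_0^\alpha/6$ targets, and $V+1\le4bR^m(Ab)^{m(1-\alpha)}$.
\end{lemma}

In the second, two \emph{flankers} confine a team to one of many copies of its gadget. Let $c_1=\min(8^{-1/(1-\alpha)}/12,\,3^{-1/\alpha})$.

\begin{lemma}\label{lem:flank}
Suppose a gadget has $L$ cells, $M$ targets and base value $V$, where $K^\alpha(V+1)/c_1\le L\le c_1K$. Then there is a gadget with two more searchers, at most $K$ cells and at least $c_1KM/(2L)$ targets.
\end{lemma}

\begin{proposition}\label{prop:gadget}
Let $B=AR^{1/(1-\alpha)}$. For every integer $b\ge2$ there are $c_b,C_b>0$ such that, if $m\ge0$ and $K\ge C_b(Bb)^m$, then some gadget has at most $K$ cells, $3+m(b-1)$ searchers, and at least $c_bK^\beta(b^{1-\beta}/B)^m$ targets.
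\end{proposition}

\noindent\emph{Proof of Proposition \ref{prop:gadget}:}
Take $C_b=(8b/c_1^2)^{1/(1-\alpha)}$ and put $Y=K/(Ab)^m$, so that $Y^{1-\alpha}\ge8bR^m/c_1^2$. Let $L_0=\lceil4bR^mY^\alpha/c_1\rceil$. Then $L_0^\alpha\ge3$ and $L_0^{1-\alpha}\ge R^{m(1-\alpha)}(Y^{1-\alpha})^\alpha\ge R^m$. Hence Lemma \ref{lem:guards} gives a gadget with $L=(Ab)^mL_0$ cells.

The choice of $L_0$ ensures $L\ge K^\alpha(V+1)/c_1$. Also $L_0\le8bR^mY^\alpha/c_1\le c_1Y$, so $L\le c_1K$. We may therefore apply Lemma \ref{lem:flank}. Since $\alpha(1-\alpha)=1-\beta$, the resulting number of targets is at least
\[
\frac{c_1}{12}KA^{-m}L_0^{\alpha-1}\ge c_bKA^{-m}R^{-m(1-\alpha)}Y^{-(1-\beta)}\ge c_bK^\beta(b^{1-\beta}/B)^m.\quad\square
\]

\section{Sequential Problem}\label{sec:seq}
We can now state our main results. In all three theorems we assume that
\begin{equation}\label{eq:n0}
n\ge(KU)^6\max(\lm,1/\lm).
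\end{equation}

\begin{theorem}\label{thm:main}
For $K\ge C$, the quantity $N=N(K,U,n)$ satisfies the following.
\begin{enumerate}
\item[(a)] If $U\le2$, then $cK^\sigma\le N\le CK^\sigma\log^2K$.
\item[(b)] If $3\le U\le c\log K$, then $ce^{cU}K^\beta\le N\le CU^32^UK^\beta\log K$.
\item[(c)] For each $\epsilon>0$, if $K\ge C_\epsilon$ and $C_\epsilon\log K\le U\le K$, then $UK^{1-\epsilon}\le N\le CUK\log K$.
\end{enumerate}
The same bounds hold for the minimax regret in case (II), except that the upper bound in (c) has a further factor of $U$.
\end{theorem}

\begin{theorem}\label{thm:id}
If $1\le U\le cK$, then $cU^2(K/U)^\sigma\le N_{id}(K,U,n)\le CU^2(K/U)^\sigma\log K$.
\end{theorem}

\begin{theorem}\label{thm:lp}
In either case (I) or case (II), Algorithm \ref{alg} below satisfies, on every instance,
\[
Reg_{\lambda,\omega}(n)\le C\sqrt{(1+\Gamma)^\alpha\,U^3(K/U)^\beta\,\lm n\log K},
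\]
where $\Gamma$ is the integrality gap of that instance. The algorithm is not given $\Gamma$.
\end{theorem}

\subsection{Upper bound on regret}
Algorithm \ref{alg} runs in phases, and discards actions whose estimated reward is too low. In each phase it spreads its effort over the surviving actions, giving priority to the arms from which those actions could collect the most events. An arm with a low rate has low variance, and so requires little attention.

\begin{algorithm}[ht]
\caption{Filtered Poisson elimination}\label{alg}
\textbf{Inputs:} Horizon $n$, upper bound $\lm$, filters $g$.

\textbf{Initialisation:} Let $\epsilon_m=2^{-m}d\lm$, $\Lambda=\log(2(|\cA|+d))$ and $\Lambda_m=\Lambda+\log(1+n\epsilon_m^2/\lm)$. Set $\cA_1=\cA$, and $w_x=2\epsilon_1$ for all $x$.

\textbf{Iterative Phase:} For $m=1,2,\dots$, until $n$ rounds have been played:
\begin{itemize}
\item Let $h_x=\max_{\ba\in\cA_m}g_x(\ba)$. Choose a distribution $p$ on $\cA_m$, with at most $d+1$ support points, which maximises $\sum_{x:h_x>0}w_x\log\bar g_x$, where $\bar g=\sum_\ba p_\ba g(\ba)$.
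\item Let $n_m=10\Lambda_m\epsilon_m^{-2}\sum_xw_x$, and play each $\ba$ for $\lceil n_mp_\ba\rceil$ rounds.
\item Let $D_x$ be the sum of $g_x(\ba_t)$ over this phase. Let $\hat\theta_x$ be the total count on arm $x$ in this phase divided by $D_x$, or zero if $h_x=0$.
\item Set $\cA_{m+1}=\{\ba\in\cA_m:g(\ba)\cdot\hat\theta\ge\max_{\ba'\in\cA_m}g(\ba')\cdot\hat\theta-2\epsilon_m\}$, and reset $w_x=2h_x\hat\theta_x+\epsilon_m$.
\end{itemize}
\end{algorithm}

By Carath\'eodory's theorem, the restriction on the support of $p$ does not change the maximum. The following guarantee is proved in Appendix \ref{app:alg}.

\begin{proposition}\label{prop:alg}
The regret of Algorithm \ref{alg} is at most an absolute constant times
\[
\sqrt{(H+1)\Lambda\lm n}+d\big(\Lambda+\log(2+\lm n)\big)^2+d^2\lm .
\]
\end{proposition}

\noindent\emph{Proof of the upper bounds in Theorems \ref{thm:main}, \ref{thm:id} and \ref{thm:lp}:}
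We have $d\le KU$ and $\Lambda\le CU\log K\le CKU$. By \eqref{eq:n0}, $KU\le(\lm n)^{1/6}$ and $d^4\lm\le n$. Hence the last two terms in Proposition \ref{prop:alg} are at most $C\sqrt{\lm n}$, and
\[
Reg_{\lambda,\omega}(n)^2\le C(H+1)U\lm n\log K .
\]
Parts (i), (ii), (iii) and (iv) of Proposition \ref{prop:H} now give the upper bounds of Theorem \ref{thm:main}(a), Theorem \ref{thm:main}(b), Theorem \ref{thm:lp} and Theorem \ref{thm:id} respectively. For Theorem \ref{thm:main}(c), use $H\le d$. $\square$

\subsection{Lower bound on regret}
Let $\kappa_0=\alpha$ and $\kappa_1=(1+\alpha)/2$. Fix $\omega$, and fix $QM$ disjoint intervals of length $\ell$, again called targets, divided into $Q$ groups of $M$. Fix also the rates outside the targets. For a set $Z$ of targets, let $v^*_Z$ be the optimal value when the rate is $\kappa_1\lm$ on the targets in $Z$ and $\kappa_0\lm$ on the other targets. We call this arrangement a \emph{$(Q,M,\ell)$-tie} if:
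\begin{enumerate}
\item[(T1)] for any choice of one target from each group, some action which is optimal for $Z=\emptyset$ has $\gamma_k=\ell^{-\alpha}$ throughout the chosen targets;
\item[(T2)] $v^*_Z\le v^*_\emptyset+(\kappa_1-\kappa_0)\ell^{1-\alpha}\min(|Z|,Q)$ for every $Z$.
\end{enumerate}
Condition (T2) prevents the controller from cheaply inspecting many targets at once. The next lemma is proved in Appendix \ref{app:tie}.

\begin{lemma}\label{lem:tie}
Given a $(Q,M,\ell)$-tie with $M\ge8$ and $\lm n\ge CM$, every policy, even one which knows $\omega$, has
\[
\sup_\lambda Reg^\pi_{\lambda,\omega}(n)\ge\frac Q{32}\sqrt{\alpha M\ell^{1-\alpha}\lm n}.
\]
\end{lemma}

Since $M\le K$, the condition on $n$ follows from \eqref{eq:n0} when $K\ge C$. Below, unused cells have rate zero and unused searchers have $\omega_{ku}=0$.

\medskip
\noindent\emph{Proof of the lower bound in Theorem \ref{thm:id}:}
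Let $Q=\lceil U/2\rceil$ and $M\ge8$. We use $Q$ groups of $M$ targets, and $U-Q$ further intervals of length $\ell$ with rate $\lm$, called \emph{anchors}. Groups and anchors alternate along the line, beginning with a group. Call the targets and anchors \emph{sites}, and separate consecutive sites by $P\ell$ cells of rate zero, where
\[
P=\Big\lceil\Big(\frac{4M^{1-\alpha}}{\alpha(1-\alpha)}\Big)^{1/\alpha}\Big\rceil .
\]
This uses at most $CUM^{1/\alpha}\ell$ cells.

Let $\kappa\in\{\kappa_0,\kappa_1\}$. Suppose each target $S$ has a constant weight $\kappa_S\in[\kappa,\kappa_1]$, and put $\kappa_S=1$ for anchors. We claim that every interval $I$ satisfies
\begin{equation}\label{eq:cert}
v(I)\le\ell^{1-\alpha}\Big(\kappa+\sum_{\text{sites }S}(\kappa_S-\kappa)\frac{|I\cap S|}\ell\Big).
\end{equation}
This is trivial if $I$ meets no site. If $I$ meets just one site $S$, in a fraction $x$ of its cells, then concavity and $\kappa\ge\alpha\kappa_S$ give
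\[
v(I)/\ell^{1-\alpha}\le\kappa_Sx^{1-\alpha}\le\kappa_S(\alpha+(1-\alpha)x)\le\kappa+(\kappa_S-\kappa)x .
\]
Suppose instead that $I$ meets $t\ge2$ sites and contains $f$ whole anchors. Then $|I|\ge tP\ell/2$ and $t\le(f+1)M+f+2\le2M(f+1)$. Hence
\[
v(I)/\ell^{1-\alpha}\le t^{1-\alpha}(2/P)^\alpha\le(f+1)\alpha(1-\alpha)/2\le\kappa+f(1-\kappa).
\]
This proves \eqref{eq:cert}. Summing over searchers, $v^*\le\ell^{1-\alpha}(U\kappa+\sum_S(\kappa_S-\kappa))$.

When all targets have weight $\kappa$, this bound is $\ell^{1-\alpha}(Q\kappa+U-Q)$. It is attained by searching the anchors and any $Q$ targets, which gives (T1). The bound with $\kappa=\kappa_0$ gives (T2) with $|Z|$ in place of the minimum. The bound with $\kappa=\kappa_1$, and the monotonicity of $v^*_Z$ in $Z$, give (T2) with $Q$ in place of the minimum.

By Lemma \ref{lem:tie}, $N_{id}\ge cU^2M\ell^{1-\alpha}$ whenever $M\ge8$ and $M^{1/\alpha}\ell\le cK/U$. Take either $\ell=1$ with $M$ of order $(K/U)^\alpha$, or $M=8$ with $\ell$ of order $K/U$. These give the exponents $\alpha$ and $1-\alpha$. $\square$

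\medskip
\noindent\emph{Proof of the lower bounds in Theorem \ref{thm:main}:}
Lower bounds for case (I) also hold in case (II), where the controller knows less. Part (a) follows from Theorem \ref{thm:id}.

For the other parts, place side by side $Q$ copies of a gadget with $M$ targets. Each copy has its own team, with zero weight outside that copy. On targets, let the scout have $\omega_{ku}=1$ and all other searchers have $\omega_{ku}=0$. Elsewhere let $\lambda_k=\lm$ and $\omega_{ku}=s_{ku}$.

The optimal value is the sum of the optimal values of the copies. A copy contributes $V+\kappa_0$ if it has no target in $Z$, and at most $V+\kappa_1$ in any case. We therefore have a $(Q,M,1)$-tie, and $N\ge cQ^2M$ provided $M\ge8$.

(b) Fix $b$ with $b^{1-\beta}\ge eB$, and take $Q=1$ and $m=\lfloor(U-3)/(b-1)\rfloor$. For large $K$ and $U\le c\log K$, Proposition \ref{prop:gadget} applies and gives $M\ge ce^mK^\beta$.

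(c) We may assume $\epsilon<1-\beta$. Fix $b$ so large that $b^{1-\beta}/B\ge(Bb)^{1-\beta-\epsilon/2}$, and let $U'=\lceil(b+3)\log K\rceil$. For $U'\le U\le K$, put $Q=\lfloor U/U'\rfloor$ and $K'=\lfloor K/Q\rfloor$. Since $K'\ge U'$, the number $K'$ is large when $K$ is.

Apply Proposition \ref{prop:gadget} with $K'$ cells and the largest admissible $m$. Then $m\le\log K'$ and $(Bb)^m\ge c_\epsilon K'$. The gadget thus has at most $U'$ searchers and $M\ge c_\epsilon(K')^{1-\epsilon/2}$ targets. For $K\ge C_\epsilon$ we conclude that
\[
N\ge c_\epsilon Q^2(K/Q)^{1-\epsilon/2}\ge c_\epsilon\frac{UK^{1-\epsilon/2}}{\log K}\ge UK^{1-\epsilon}.\quad\square
\]

\subsection{Comparison with FP-CUCB}
After $K$ initial rounds which cover every cell, FP-CUCB plays in round $t$ an action which is optimal for the rates
\[
\bar\lambda_k=\frac{\sum_{s<t}Y_{ks}}{D_k}+\frac{6\max(1,\sqrt\lm)\log t}{D_k}+\sqrt{\frac{6\lm\log t}{D_k}},\qquad D_k=\sum_{s<t}\gamma_k(\ba_s).
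\]
These inflation terms accumulate along an interval, which makes long sweeps too attractive.

\begin{proposition}\label{prop:ucb}
Let $U=1$, $\omega\equiv1$ and $K\ge9$. For all sufficiently large $n$ there is a $\lambda$ on which FP-CUCB has regret at least $cK^{1-\alpha/2}\sqrt{\lm n\log n}$.
\end{proposition}

\noindent\emph{Proof of Proposition \ref{prop:ucb}:}
Let $\xi=\sqrt{\lm\log(n)/n}$, let $\lambda_1=K^{1-\alpha/2}\xi/4$, and let all other rates be zero. For $K<t\le n$ we have $\sum_kD_k\le tK^{1-\alpha}$. By Jensen's inequality the inflated reward of the interval $[K]$ is at least
\[
K^{1-\alpha/2}\sqrt{6\lm\log(t)/t}\ge\sqrt6K^{1-\alpha/2}\xi .
\]
By Markov's inequality, with probability at least $1/2$ at most $2n\lambda_1$ events occur in cell 1 over the $n$ rounds. On this event, once $\{1\}$ has been played at least $n/2$ times, its inflated reward is at most $(K^{1-\alpha/2}+4)\xi$ for large $n$. As $K^{1-\alpha/2}\ge3$, this is less than that of $[K]$, so $\{1\}$ is not played again. Every other action has gap at least $(1-2^{-\alpha})\lambda_1$, so the regret is at least $cn\lambda_1$. $\square$

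\section{Discussion}\label{sec:disc}
We have determined the exponent of $K$ in the minimax regret for every $\alpha\in(0,1)$, for team sizes outside the window $U=\Theta(\log K)$. For small teams the exponent is smallest at $\alpha=1/2$. The three exponents merge as $\alpha\to1$, which is the rate of decay used in the experiments of \citet{Grant2020}.

Those authors report that the relaxation \eqref{eq:lp} was exact in over 90\% of their tests, and suggest this as the reason their integer program is quick to solve. Theorem \ref{thm:lp} shows that exactness also makes learning easier. In the other direction, for $U=K^{o(1)}$, Algorithm \ref{alg} can have regret $\sqrt{K^{1-o(1)}\lm n}$ only if $\Gamma\ge K^{1-\alpha-o(1)}$. By \eqref{eq:holder}, this is nearly the largest possible gap.

Several questions remain. We do not know the exponent when $U/\log K$ tends to a positive constant, or the minimax regret at horizons shorter than \eqref{eq:n0}. The constants in Lemma \ref{lem:guards} are large, so the second threshold should be read as an asymptotic statement. Finally, Algorithm \ref{alg} works with an explicit list of up to $K^{2U}$ actions, and we make no claim that it is efficient for large teams.

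\appendix

\section{Lemma \ref{lem:guards} Proof: Nested guards}\label{app:guards}
Two simple facts are used here and in Appendix \ref{app:flank}. First, an interval can be \emph{trimmed} without loss of value, so that it is empty or begins and ends at cells where its searcher has positive weight. Second, if an interval is cut into parts, its value is at most the sum of their values.

Choose an integer $D\ge1$ with $\zeta:=2(2+1/D)^{-\alpha}>1$, which is possible because $\alpha<1$. Set $A=\lceil16\cdot4^{1/\alpha}D\rceil$ and $R=4A/(\zeta-1)$. For $0\le i\le m$, let $L_i=(Ab)^iL_0$ and $\rho_i=R^iL_0^{\alpha-1}\le1$.

\paragraph{Construction.}
A \emph{block} of level 0 has $L_0$ cells, with targets at the multiples of $P=\lceil2L_0^{1-\alpha}\rceil$. It contains at least $\lfloor L_0^\alpha/3\rfloor\ge L_0^\alpha/6$ targets. A block of level $i\ge1$ consists of $b$ consecutive \emph{stations}, each of length $AL_{i-1}$. From left to right, a station consists of a \emph{pad} of $DL_{i-1}$ cells, a block of level $i-1$, a second such pad, and an empty stretch. The empty stretch has at least $AL_{i-1}/2$ cells. The gadget is one block of level $m$.

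The scout has level 0. For each level $i\in[m]$ there are $b-1$ guards. The $j$th of these has weight $\rho_i$ on the pads of stations $j$ and $j+1$ of every block of level $i$, and zero elsewhere.

\paragraph{The value of one searcher.}
Targets are at least $P$ cells apart. An interval $I$ containing $q\ge2$ targets therefore has $q\le2|I|/P\le\rho_0|I|$. So the scout's value is at most
\begin{equation}\label{eq:scout}
\kappa\max(1,\rho_0|I|^{1-\alpha}),
\end{equation}
and is at most $\kappa$ within one block of level 0.

For a guard of level $i$, let $z_i=\rho_i(DL_{i-1})^{1-\alpha}$ be the value of one of its pads. Let $\nu_i$ be the best value it can obtain within one of its stations. Covering both pads and the block between them gives $\zeta z_i$, so $\zeta z_i\le\nu_i\le2z_i$. Suppose now that its interval $I$ meets pads in exactly $q$ of its stations.
\begin{itemize}
\item If $q=1$, its value is at most $\nu_i$. It is at most $z_i$ unless $I$ contains the block in that station.
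\item If $q=2$, then $I$ contains an empty stretch, so its value is at most $4z_i(2D/A)^\alpha\le z_i$.
\item If $q\ge3$, let $k=\lfloor(q-1)/2\rfloor\ge q/4$. The first and the $(2k+1)$th of these stations start at least $kL_i$ cells apart, so $|I|\ge kL_i-L_i/b\ge qL_i/8$. The guard's total weight in $I$ is then at most $2qDL_{i-1}\rho_i\le16D\rho_i|I|/(Ab)\le\rho_i|I|/b$.
\end{itemize}
Thus the guard's value is always at most
\begin{equation}\label{eq:guard}
\max(\nu_i,\rho_i|I|^{1-\alpha}/b).
\end{equation}
Within one block of level $i$ we have $q\le2$. There its value is at most $\nu_i$, and exceeds $z_i$ only if $I$ contains a block of level $i-1$.

\paragraph{The optimal value.}
Let $V=(b-1)\sum_{i=1}^m\nu_i$. Since $\nu_i\le2\rho_iL_i^{1-\alpha}=2R^i(Ab)^{i(1-\alpha)}$ and $R\ge2$, the stated bound on $V+1$ holds.

Fix a target. For each $i\in[m]$, suppose it lies in station $j$ of its block of level $i$. Place guards $1,\dots,j-1$ optimally in stations $1,\dots,j-1$ of that block, and guards $j,\dots,b-1$ in stations $j+1,\dots,b$. With the scout on the target, this gives a feasible action of value $V+\kappa$.

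Now take any action, with all intervals trimmed. Call a block of level $i$ \emph{open} if it is not contained in the interval of a guard of level greater than $i$. Every block containing an open block is open. The interval of a searcher of level at most $i$ begins and ends in blocks of level $i$, and every block of level $i$ which it meets is open.

If each level has at most one open block, then each searcher stays within one block of its own level. The total value is then at most $V+\kappa$.

Otherwise, let $i$ be the largest index such that the number $t$ of open blocks of level $i-1$ is at least 2. There is exactly one open block at each level $j\ge i$, so each guard of such a level has value at most $\nu_j$. Of the $b$ blocks of level $i-1$ inside the open block of level $i$, exactly $t$ are open. Hence at most $b-t$ guards of level $i$ have value above $z_i$. At least $t-1$ of them do not, and the guards of level $i$ fall short of $(b-1)\nu_i$ by at least
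\[
(t-1)(\zeta-1)z_i\ge t(\zeta-1)z_i/2 .
\]
Each searcher of level below $i$ is confined to the $t$ stations which hold open blocks of level $i-1$, so its interval has length at most $tAL_{i-1}$. By \eqref{eq:scout} and \eqref{eq:guard}, the total value of these searchers exceeds $\kappa+(b-1)\sum_{j=1}^{i-1}\nu_j$ by at most
\[
\sum_{j=0}^{i-1}\rho_j(tAL_{i-1})^{1-\alpha}\le\frac{2\rho_i}R\,tAL_{i-1}^{1-\alpha}\le\frac{2tA}Rz_i=t(\zeta-1)z_i/2 .
\]
The excess is no larger than the shortfall, so again the total value is at most $V+\kappa$. $\square$

\section{Lemma \ref{lem:flank} Proof: Two flankers}\label{app:flank}
Let $W=V+1$, $J=\lfloor c_1K/L\rfloor\ge c_1K/(2L)$, $X=\lfloor K/3\rfloor\ge K/4$ and $y=X^{1-\alpha}/8$. The hypotheses and the choice of $c_1$, which is at most $(1-\alpha)/8$, give
\begin{equation}\label{eq:small}
3JL\le X,\qquad(3JL)^{1-\alpha}\le y,\qquad W\le(1-\alpha)LX^{-\alpha}/8 .
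\end{equation}

\paragraph{Construction.}
The line consists of a \emph{margin} of $X$ cells, then $J$ copies of the given gadget, then a second margin of $X$ cells. Between consecutive copies we put a pad of $L$ cells for the right flanker, followed by a pad of $L$ cells for the left flanker. The total length is at most $3X\le K$. The original searchers have their original weights in every copy, and zero weight elsewhere. There are $JM$ targets.

For $0\le i<J$, let $x_i=X+3iL\le2X$, which is the cell just before copy $i+1$. For $i\ge1$ the left flanker's $i$th pad is $(x_i-L,x_i]$. We give the left flanker weight $1/8$ on the left margin, a constant weight on each of its pads, and zero elsewhere. The constants are chosen so that its total weight $\Psi(x)$ on $(0,x]$ satisfies
\[
\Psi(x_i)=(y+iW)x_i^\alpha,\qquad0\le i<J .
\]
The right flanker's weights are the mirror image of these.

We check that the weights lie in $[0,1]$. We have $x_i^{1-\alpha}-X^{1-\alpha}\ge(1-\alpha)(2X)^{-\alpha}3iL\ge8iW$ by \eqref{eq:small}, and so
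\begin{equation}\label{eq:dens}
y+iW\le x_i^{1-\alpha}/8 .
\end{equation}
The weight on the $i$th pad is positive, and by \eqref{eq:small} and \eqref{eq:dens} it is
\[
\frac{Wx_i^\alpha}L+(y+(i-1)W)\frac{x_i^\alpha-x_{i-1}^\alpha}L\le\frac14+\frac{x_{i-1}^{1-\alpha}}8\cdot3x_{i-1}^{\alpha-1}<1 .
\]

\paragraph{The value of a flanker.}
Say that a trimmed interval of the left flanker has \emph{rank} $i\ge1$ if it starts in the left margin and ends in its $i$th pad, and rank 0 otherwise. We claim that an interval of rank $i$ has value at most $y+iW$.

An interval inside the margin has value at most $y$. So does one which starts in a pad, since its length is at most $3JL$. It remains to consider $(z,x]$ with $z<X$ and $x$ in the $i$th pad. The inequalities
\[
\Psi(x)\le x/8,\qquad\Psi(x)\le(y+iW)x^\alpha
\]
hold at $x_i-L$ and at $x_i$, by \eqref{eq:dens} and $\Psi(x_i-L)=\Psi(x_{i-1})$. They hold in between because $\Psi$ is linear there and the right-hand sides are concave. Thus $\Psi(z)=z/8\ge z\Psi(x)/x$, and
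\[
\frac{\Psi(x)-\Psi(z)}{(x-z)^\alpha}\le\frac{\Psi(x)}x(x-z)^{1-\alpha}\le\frac{\Psi(x)}{x^\alpha}\le y+iW .
\]
This proves the claim. The same holds for the right flanker, with ranks counted from the right.

\paragraph{The optimal value.}
Take an action with trimmed intervals, in which the flankers have ranks $i$ and $i'$. They cover the first $i$ and the last $i'$ copies. Between any two copies the right flanker's pad precedes the left flanker's, so disjointness forces $i+i'\le J-1$.

Cut the intervals of the original searchers at the boundaries of the copies. The parts within each of the remaining $J-i-i'\ge1$ copies form an action of the original gadget, with value at most $V+\kappa\le W$. The total value is therefore at most
\[
2y+(i+i')W+(J-i-i')(V+\kappa)\le2y+(J-1)W+V+\kappa .
\]
For a target in copy $j$, let the flankers cover everything to the left and to the right of that copy. They obtain $y+(j-1)W$ and $y+(J-j)W$. The original team obtains $V+\kappa$ within the copy, with the scout on that target. The bound is attained, so we have a gadget with base value $2y+(J-1)W+V$. $\square$

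\section{Proposition \ref{prop:alg} Proof: Expected regret of Algorithm \ref{alg}}\label{app:alg}
We use Bernstein's inequality in the following standard form. If $X=\sum_xc_xX_x$, where the $X_x$ are independent Poisson variables and $0\le c_x\le\bar c$, then
\begin{equation}\label{eq:bern}
\mathbb P(|X-\E X|\ge s)\le2\exp\Big(-\frac{s^2}{2\mathrm{Var}(X)+2\bar cs/3}\Big).
\end{equation}
For the analysis, let the algorithm continue beyond round $n$. Say that phase $m$ \emph{succeeds} if
\[
|g(\ba)\cdot(\hat\theta-\theta)|\le\epsilon_m\ \ \forall\ba\in\cA_m,\qquad h_x|\hat\theta_x-\theta_x|\le(h_x\theta_x+\epsilon_m)/2\ \ \forall x .
\]
If all earlier phases have succeeded, then in phase $m$:
\begin{enumerate}
\item[(1)] $\cA_m$ contains an optimal action, and all its actions have gap at most $8\epsilon_m$;
\item[(2)] $w_x\ge\max(h_x\theta_x,\epsilon_m)$ for all $x$;
\item[(3)] $\sum_xw_x\le3H\lm+52d\epsilon_m$.
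\end{enumerate}
These are immediate for $m=1$. Suppose they hold for phase $m$, and that this phase succeeds. Then the optimal action survives, and all survivors have gap at most $4\epsilon_m=8\epsilon_{m+1}$. The new weights satisfy
\[
\max(h_x\theta_x,\epsilon_m)\le w_x\le3h_x\theta_x+2\epsilon_m .
\]
Since $h_x$ cannot increase, (2) follows. If $8\epsilon_m\le\lm$, then all actions in $\cA_m$ are good and $\sum_xh_x\theta_x\le H\lm$. Otherwise $\sum_xh_x\theta_x\le d\lm\le8d\epsilon_m$. This gives (3).

\paragraph{Probability of failure.}
Condition on a history in which the phases before $m$ succeeded. The plays of phase $m$ are then fixed, and its counts are independent Poisson variables. Arms with $h_x=0$ play no part and are omitted. Optimality of $p$ in the direction of any $\ba\in\cA_m$ gives $\sum_xw_xg_x(\ba)/\bar g_x\le\sum_xw_x$. As $D_x\ge n_m\bar g_x$,
\[
\sum_x\frac{w_xg_x(\ba)}{D_x}\le\frac{\epsilon_m^2}{10\Lambda_m}.
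\]
By (2), it follows that $g_x(\ba)/D_x\le\bar c:=\epsilon_m/(10\Lambda_m)$, and that
\[
\mathrm{Var}(g(\ba)\cdot\hat\theta)=\sum_x\frac{g_x(\ba)^2\theta_x}{D_x}\le\frac{\epsilon_m^2}{10\Lambda_m}.
\]
By \eqref{eq:bern}, the condition for $\ba$ fails with probability at most $2e^{-\Lambda_m}$.

For an arm $x$, put $s=(h_x\theta_x+\epsilon_m)/2$. Then $h_x/D_x\le\bar c$ and $\mathrm{Var}(h_x\hat\theta_x)\le\bar ch_x\theta_x\le2\bar cs$. The exponent in \eqref{eq:bern} has magnitude at least $3s/(14\bar c)\ge\Lambda_m$. By a union bound, phase $m$ fails with probability at most $2(|\cA|+d)e^{-\Lambda_m}=(1+n\epsilon_m^2/\lm)^{-1}$.

\paragraph{Regret.}
If phase $m$ is the first to fail, all later actions lie in $\cA_m$. The expected regret after the first failure is thus at most
\[
\sum_m\frac{8n\epsilon_m}{1+n\epsilon_m^2/\lm}\le8\sum_m\min(n\epsilon_m,\lm/\epsilon_m)\le32\sqrt{\lm n}.
\]
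It remains to consider phases with no earlier failure. Let $\epsilon_*=\sqrt{(H+1)\Lambda\lm/n}$. Those with $\epsilon_m<\epsilon_*$ cost at most $8n\epsilon_*$ in total. By (1) and (3), one with $\epsilon_m\ge\epsilon_*$ costs at most
\[
8\epsilon_m(n_m+d+1)=O\big(\Lambda_mH\lm/\epsilon_m+d\Lambda_m+d\epsilon_m\big).
\]
Since $H\le d$, these phases have $\Lambda_m=O(\Lambda+\log(\epsilon_m/\epsilon_*))$. The first terms therefore sum to $O(\Lambda H\lm/\epsilon_*)=O(n\epsilon_*)$. As $\epsilon_1/\epsilon_*\le d\sqrt{\lm n}$, both $\Lambda_m$ and the number of these phases are $O(\Lambda+\log(2+\lm n))$, which bounds the sum of the second terms. The third terms sum to $O(d^2\lm)$. $\square$

\section{Lemma \ref{lem:tie} Proof: Lower bound on regret}\label{app:tie}
Let $\mu=\kappa_0\ell^{1-\alpha}\lm$ and $\eta=(\kappa_1-\kappa_0)/\kappa_0$. For the $j$th target $T_j$, define the \emph{exposure} $e_j(\ba)=\ell^{\alpha-1}\sum_{k\in T_j}\gamma_k(\ba)$. In the instance with $Z=\emptyset$, the expected reward from $T_j$ is $\mu e_j(\ba)$. Throughout this proof $\Delta$ denotes the gap in that instance.

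By (T2), $\eta\mu\sum_{j\in Z}e_j(\ba)-\Delta(\ba)\le\eta\mu\min(|Z|,Q)$ for all $Z$ and $\ba$. Take $Z$ to be the set of all targets, and then the set of those with $e_j(\ba)>1$. This gives
\begin{equation}\label{eq:expo}
\sum_je_j(\ba)\le Q+\frac{\Delta(\ba)}{\eta\mu},\qquad\sum_j(e_j(\ba)-1)^+\le\frac{\Delta(\ba)}{\eta\mu}.
\end{equation}

Let $\delta=\frac18\sqrt{M/(\mu n)}$. The assumption $\lm n\ge CM$ ensures that $\delta\le\eta/2$. Draw independent Bernoulli$(1/M)$ variables $\chi_j$, and give $T_j$ the rate $(1+\delta\chi_j)\kappa_0\lm\le\lm$. Expectations now include this prior. Define
\[
E_j=\sum_{t=1}^ne_j(\ba_t),\qquad\hat E_j=\sum_{t=1}^n\min(e_j(\ba_t),1),\qquad\bar E=\sum_j\E E_j,\qquad G=\E\sum_{t=1}^n\Delta(\ba_t).
\]
By \eqref{eq:expo}, $\bar E\le Qn+G/(\eta\mu)$ and $\sum_j\E(E_j-\hat E_j)\le G/(\eta\mu)$.

Each group contains a target with $\chi_j=1$ with probability at least $1-1/e$. Comparing the policy with the action supplied by (T1), its Bayes regret is at least
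\begin{equation}\label{eq:bayes}
G+\delta\mu\Big((1-1/e)Qn-\sum_j\E(\chi_j\hat E_j)-\frac G{\eta\mu}\Big).
\end{equation}

Consider the joint law of the history and $(\chi_i)_{i\ne j}$. By the chain rule, the Kullback--Leibler divergence of this law given $\chi_j=0$ from this law given $\chi_j=1$ is
\[
\mu(\delta-\log(1+\delta))\,\E(E_j\mid\chi_j=0)\le\mu\delta^2\,\E E_j ,
\]
where we used $\E(E_j\mid\chi_j=0)\le2\E E_j$. Since $0\le\hat E_j\le n$, Pinsker's inequality gives
\[
\E(\chi_j\hat E_j)=\frac1M\E(\hat E_j\mid\chi_j=1)\le\frac1M\Big(2\E E_j+n\delta\sqrt{\mu\E E_j}\Big).
\]
Sum over the $QM$ targets, and use the Cauchy--Schwarz inequality and $M\ge8$, to obtain
\[
\sum_j\E(\chi_j\hat E_j)\le\frac{\bar E}4+\frac{\sqrt{Qn\bar E}}8\le\frac{Qn+5\bar E}{16}\le\frac{3Qn}8+\frac G{\eta\mu}.
\]
As $1-1/e-3/8\ge1/4$, the expression \eqref{eq:bayes} is at least
\[
G(1-2\delta/\eta)+\frac{\delta\mu Qn}4\ge\frac Q{32}\sqrt{M\mu n}.
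\]
Some rate vector in the support of the prior has at least this regret. $\square$

\end{document}
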